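\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{{\mathbb R}}
\def\vol{\mathrm{vol}}
\numberwithin{equation}{section}

\title{A pointwise criterion for the Monge problem between strictly convex hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Consider the quadratic optimal transport between absolutely continuous measures on two strictly convex hypersurfaces of $\R^n$. Humbert and Molinet proved that the optimal plan lies on a graph when a certain transform $\varphi^\Box$ of the Kantorovich potential is $C^1$. We replace their hypothesis by a strictly weaker pointwise condition, which is optimal among those of its kind and can often be verified without knowing the potential. In particular, in every dimension, the optimal plan between the normalized volume measures of any two quarter-pinched hypersurfaces is given by a homeomorphism. The same conclusion holds for all data of bounded geometry once the dimension is large.
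\end{abstract}

\maketitle

Consider two bounded strictly convex domains of $\R^n$, $n\geq2$, with $C^2$ boundaries $M$ and $N$, and two probability measures $\mu=f\,d\vol$ on $M$ and $\nu=g\,d\vol$ on $N$. The densities are Borel functions with values in $[0,\infty)$. Let $\gamma$ minimize $\int\frac12|x-y|^2\,d\gamma$ among the measures on $M\times N$ with marginals $\mu$ and $\nu$. Kantorovich duality \cite[Theorem 5.10]{V} provides functions $\varphi,\psi$ with
$$\psi(y)=\min_{x\in M}\Bigl(\tfrac12|x-y|^2-\varphi(x)\Bigr),\qquad
\varphi(x)=\min_{y\in N}\Bigl(\tfrac12|x-y|^2-\psi(y)\Bigr),$$
such that every optimal plan is supported in
$$G=\bigl\{(x,y)\in M\times N:\ \varphi(x)+\psi(y)=\tfrac12|x-y|^2\bigr\}.$$

The Monge problem asks whether $\gamma$ is induced by a map. Gangbo and McCann \cite{GM} showed that $\gamma$ is unique, but that in general it sends a point to two destinations. To exclude this splitting, Humbert and Molinet \cite{HM} introduced
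$$\Theta_y(x)=\tfrac12|x-y|^2-\varphi(x),\qquad \varphi^\Box(y)=\max_M\Theta_y,$$
and similarly $\varphi^{\Box\Box}(x)=\max_{y\in N}(\frac12|x-y|^2-\varphi^\Box(y))$. Their main theorem, for smooth hypersurfaces and continuous densities, says that $\varphi^\Box$ is $C^1$ if and only if every $\Theta_y$ has exactly two critical points, and that in this case $\varphi^{\Box\Box}=\varphi$ and $\gamma$ is supported in a graph. As they point out, this hypothesis is hard to verify.

The criteria we know that involve only the data concern the case $M=N$. On the round sphere, Kitagawa and Warren \cite{KW} obtain an optimal diffeomorphism between smooth densities if $\mu$ and $\nu$ are close in Wasserstein distance, or if
\begin{equation}\label{kw}
\|\nabla\log f\|_\infty+\|\nabla\log g\|_\infty<\frac{\omega_0}{\pi}(n-2),\qquad \omega_0e^{\omega_0}=2 .
\end{equation}
Jeong and Kitagawa \cite{JK} obtain a continuous optimal map on any $C^1$ convex hypersurface, for sufficiently close measures with densities bounded above and below.

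We give a criterion which contains that of \cite{HM} and which can be checked on two different hypersurfaces. Its statement requires some notation. Let $n_M,n_N$ be the outer unit normals, and let $S_x=dn_M(x)\geq0$ and $S_y=dn_N(y)\geq0$ be the shape operators. Call $(x,y)\in M\times N$ \emph{reversed} if $n_M(x)\cdot n_N(y)<0$, and let $R$ be the open set of reversed pairs. For $(x,y)\in R$ there are unique $a,b>0$ such that
$$x^+:=x+a\,n_N(y)\in M,\qquad y^+:=y+b\,n_M(x)\in N,$$
and the three numbers
$$c=-n_M(x)\cdot n_N(y),\qquad \alpha=n_M(x^+)\cdot n_N(y),\qquad \beta=n_M(x)\cdot n_N(y^+)$$
are positive. Let $P:T_yN\to T_xM$ be the orthogonal projection. A reversed pair is \emph{admissible} if some symmetric positive definite operator $A$ on $T_xM$ satisfies both
\begin{equation}\label{adm}
\begin{aligned}
g(y^+)\det(A+bS_x)&<\beta f(x),\\
f(x^+)\det(P^*A^{-1}P+aS_y)&<\alpha\, g(y).
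\end{aligned}
\end{equation}
This notion depends only on $M,N,f,g$.

Where $\varphi$ is differentiable, consider as in \cite{HM} the line $D_x=x-\nabla\varphi(x)+\R\,n_M(x)$. Let $M_1$ be the set of $x$ for which $D_x$ meets $N$ twice. Exactly one of the two intersection points forms a reversed pair with $x$, and we denote it by $Y(x)$. Our main result is the following.

\begin{theorem}\label{main}
\begin{enumerate}
\item $\gamma$-almost every reversed pair is admissible.
\item Assume that
\begin{equation}\tag{H}
(x,Y(x))\ \text{is not admissible, for almost every } x\in M_1 .
\end{equation}
Then $\gamma$ is induced by a map from $M$ to $N$, and also by a map from $N$ to $M$. If $\varphi$ is everywhere differentiable, the support of $\gamma$ is contained in a graph.
\item If $\varphi^{\Box\Box}=\varphi$, in particular under the hypotheses of \cite{HM}, then {\rm (H)} holds.
\item Let $(x,y)$ be admissible, with $f(x^+)g(y^+)>0$. There are continuous probability densities, equal to $f$ at $x,x^+$ and to $g$ at $y,y^+$, whose optimal plan contains $(x,y)$ in its support and is not induced by a map.
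\end{enumerate}
\end{theorem}

Condition (H) is strictly weaker than the hypothesis of \cite{HM} in every dimension (Section \ref{examples}). By (4), no test based on the four values $f(x)$, $f(x^+)$, $g(y)$, $g(y^+)$, when these are positive, can exclude more pairs. When there is no admissible pair at all, (H) holds whatever $\varphi$ is. This leads to explicit conditions on the data.

\begin{theorem}\label{data}
Assume that $M$ and $N$ have positive principal curvatures and that $f,g$ are bounded above and below by positive constants. In each of the following cases there is no admissible pair, and the support of $\gamma$ is the graph of a homeomorphism from $M$ onto $N$.
\begin{enumerate}
\item Let $\delta_M$ be the minimum of all principal curvatures of $M$ divided by their maximum, define $\delta_N$ likewise, and put $\delta=\delta_M\delta_N$. The condition is
$$\frac{\sup f}{\inf f}\cdot\frac{\sup g}{\inf g}\leq\bigl(\delta^{1/4}+2\delta^{1/2}\bigr)^2 .$$
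It holds for the normalized volume measures as soon as $\delta_M\delta_N\geq1/16$.
\item The hypersurfaces are $C^3$ with principal curvatures in $[1,\kappa]$, the densities are $C^1$, and
$$L:=\|\nabla\log f\|_\infty+\|\nabla\log g\|_\infty+\|\nabla S\|_M+\|\nabla S\|_N\leq\frac{2(n-1)}{\pi\kappa}.$$
Here $\|\nabla S\|$ is the supremum of $|(\nabla_\xi S)\xi\cdot\xi|$ over unit tangent vectors $\xi$.
\end{enumerate}
\end{theorem}

The lower bound $1$ in (2) is a normalization, since dilating $M$ or $N$ preserves optimality. On the sphere, (2) covers a larger range than \eqref{kw}, though we do not address the smoothness of the map. We show in Section \ref{examples} that (1) is sharp on the circle, that volume measures need some restriction on the shapes in every dimension, and that the linear growth in (2) is optimal. We do not claim that the constants $1/16$ and $2/\pi$ are optimal.

The proof rests on two observations.
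\begin{enumerate}
\item If a reversed pair $(x,y)$ lies in $G$, then $y^+$ can receive mass only from $x$, and $x^+$ can send mass only to $y$. So $x$ must have mass left after filling $y^+$, and $y$ must have room left after absorbing $x^+$. The inequalities \eqref{adm} express these two requirements with one and the same Hessian $A$.
\item The first inequality asks $A$ to be small and the second asks it to be large. Their product gives a condition in which $A$ no longer appears.
\end{enumerate}
The first sentence of (1) is the ``sole supplier'' lemma of \cite{GM}. The resulting chain $x^+,y,x,y^+$ was used by McCann and Sosio \cite{MS} for H\"older regularity and by McCann and Rifford \cite{MR} for uniqueness. Computing Jacobians of optimal maps through Alexandrov's theorem goes back to McCann \cite{Mc}.

\section{Proof of Theorem \ref{main}}

\subsection{Notations and preliminaries}
Put $u(x)=\frac12|x|^2-\varphi(x)$. Then
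$$\Theta_y(x)=u(x)-x\cdot y+\tfrac12|y|^2,\qquad D_x=\nabla u(x)+\R\,n_M(x).$$
A pair $(x,y)$ belongs to $G$ if and only if $x$ minimizes $\Theta_y$, and we then call $x$ and $y$ \emph{partners}. Every point has a partner. A point $x$ where $u$ is differentiable is critical for $\Theta_y$ if and only if $y\in D_x$, so its partners lie in $D_x\cap N$. By strict convexity this set has at most two points, and exactly one of them does not form a reversed pair with $x$.

\begin{lemma}[{cf.\ \cite[Lemma 2.5]{GM}}]\label{sole}
If $(x,y)\in G\cap R$, then $x$ is the unique partner of $y^+$, and $y$ is the unique partner of $x^+$.
\end{lemma}

\begin{proof}
For $z\in M\setminus\{x\}$, strict convexity gives
$$\Theta_{y^+}(z)-\Theta_{y^+}(x)=\Theta_y(z)-\Theta_y(x)+b\,n_M(x)\cdot(x-z)>0 .$$
The second claim follows by exchanging $M$ and $N$.
\end{proof}

The function $u$ is a supremum of affine functions with bounded slopes, so it is semiconvex in $C^2$ charts. By Alexandrov's theorem \cite[Theorem 14.25]{V}, at almost every point $u$ has a second order expansion, and $\nabla u$ is differentiable relative to its domain, with tangential derivative the symmetric Hessian $\nabla^2u$. After removing a null set, we assume that $M_1$ is a Borel set of such points. At these points
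\begin{equation}\label{hess}
\nabla^2\Theta_y(x)=\nabla^2u(x)+\bigl(y\cdot n_M(x)\bigr)S_x .
\end{equation}

A map $F$ from a Borel set $E\subset M$ to $M$ or $N$ which is differentiable relative to $E$ at every point is Lipschitz on each of countably many Borel sets covering $E$. Hence the area formula \cite[3.1.8 and 3.2.5]{F} applies: for Borel $h\geq0$,
\begin{equation}\label{area}
\int_{F(E)}h\,d\vol\leq\int_E h(F)\,JF\,d\vol,\qquad JF:=|\det dF|,
\end{equation}
with equality when $F$ is injective.

\subsection{Properties of the maps $Y$, $Y^+$ and $X^+$}
For $x\in M_1$, let $X^+(x)$ and $Y^+(x)$ be the points $x^+$ and $y^+$ attached to the pair $(x,y)=(x,Y(x))$. The symbols $a,b,c,\alpha,\beta,P$ refer to this pair. Put
$$A(x)=\nabla^2\Theta_y(x),\qquad \Sigma=\{x\in M_1:\ (x,Y(x))\in G\}.$$

\begin{proposition}\label{jac}
\begin{enumerate}
\item On $\Sigma$, one has $A\geq0$ and the maps $X^+,Y^+$ are injective.
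\item The three maps are differentiable relative to $M_1$, and
$$JY=\frac{|\det A|}{c},\qquad JY^+=\frac{|\det(A+bS_x)|}{\beta}.$$
Where $A>0$, one also has
$$JX^+=\frac{\det(P^*A^{-1}P+aS_y)}{\alpha}\,JY .$$
\end{enumerate}
\end{proposition}

\begin{proof}
A point $x\in\Sigma$ minimizes $\Theta_y$, so $A\geq0$. By Lemma \ref{sole}, $y^+$ determines $x$. Likewise $x^+$ determines $y$, and then $x$ is the other point of $M$ on the line $x^++\R\,n_N(y)$. This proves (1).

All the lines involved cross $M$ or $N$ transversally. By the implicit function theorem, $Y,Y^+,X^+,a,b$ are $C^1$ functions of $(x,\nabla u(x))$, which gives differentiability. Write $Y=\nabla u+(Y\cdot n_M)n_M$ and $Y^+=Y+b\,n_M$, differentiate, and project onto $T_xM$. By \eqref{hess}, the projections of $dY$ and $dY^+$ are $A$ and $A+bS_x$. In particular $dY=P^{-1}A$. Next, differentiate $X^+=x+a\,n_N(Y)$ and project onto $T_yN$. The result is
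$$P^*+aS_yP^{-1}A=(P^*A^{-1}P+aS_y)\,dY .$$
The orthogonal projection between two hyperplanes with unit normals $p,q$ has Jacobian $|p\cdot q|$. For the three projections above this equals $c$, $\beta$ and $\alpha$ respectively, and (2) follows.
\end{proof}

The proof of (2) does not use optimality. It applies to any $C^2$ function $u$, near a point whose line $D_x$ meets $N$ twice.

\subsection{Proof of Theorem \ref{main}}
Since $\mu$ is absolutely continuous, the restriction of $\gamma$ to $R$ is concentrated on the graph of $Y$ over $\Sigma$. Let $\theta\,d\vol$ be its first marginal, so that $0\leq\theta\leq f$ and $\theta=0$ outside $\Sigma$.

\begin{proposition}\label{balance} {\em (Properties of the reversed mass)}
Almost everywhere on $\Sigma$,
\begin{equation}\label{bal}
f=\theta+g(Y^+)\,JY^+,\qquad g(Y)\,JY\geq\theta+f(X^+)\,JX^+ .
\end{equation}
For almost every $x$ with $\theta(x)>0$, the operator $A(x)$ is positive definite and satisfies \eqref{adm}. If $g>0$ everywhere and $\gamma(R)>0$, then $\gamma$ is not induced by a map from $M$ to $N$.
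\end{proposition}

\begin{proof}
Let $E\subset\Sigma$ be a Borel set and consider the three disjoint sets
$$E_0=\{(x,Y(x))\}_{x\in E},\quad E_1=\{(x,Y^+(x))\}_{x\in E},\quad E_2=\{(X^+(x),Y(x))\}_{x\in E}.$$
By Lemma \ref{sole}, $E_1=G\cap(M\times Y^+(E))$ and $E_2=G\cap(X^+(E)\times N)$. Therefore
$$\gamma(E_0)=\int_E\theta\,d\vol,\qquad\gamma(E_1)=\nu(Y^+(E)),\qquad\gamma(E_2)=\mu(X^+(E)).$$
Moreover $G\cap(E\times N)=E_0\cup E_1$ and $E_0\cup E_2\subset M\times Y(E)$, so
$$\mu(E)=\int_E\theta\,d\vol+\nu(Y^+(E)),\qquad \nu(Y(E))\geq\int_E\theta\,d\vol+\mu(X^+(E)).$$
Apply \eqref{area}, which is an equality for the injective maps $X^+$ and $Y^+$. Since $E$ is arbitrary, we get \eqref{bal}.

Take a point where \eqref{bal} holds and $\theta>0$. The second relation forces $JY>0$. Thus $A$ is invertible, hence positive definite. Substituting the Jacobians of Proposition \ref{jac} into \eqref{bal} gives \eqref{adm}. If $g>0$, the first relation also gives $\theta<f$, so the mass at this point is divided between $Y(x)$ and $Y^+(x)$.
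\end{proof}

The first relation in \eqref{bal} determines $\theta$, and the remaining mass at $x$ has only one possible destination. This recovers the uniqueness of $\gamma$ proved in \cite{GM}.

\begin{proposition}\label{box} {\em (The case $\varphi^{\Box\Box}=\varphi$)}
If $\varphi^{\Box\Box}=\varphi$, then for almost every $x\in M_1$,
\begin{equation}\label{one}
\beta f(x)\leq g(Y^+(x))\det(bS_x).
\end{equation}
In particular {\rm (H)} holds.
\end{proposition}

\begin{proof}
Let $x\in M_1$. The equality $\varphi^{\Box\Box}(x)=\varphi(x)$ means that $x$ maximizes $\Theta_w$ for some $w\in N$. Then $w\in D_x$, so $w=Y(x)+s\,n_M(x)$ with $s\in\{0,b\}$. By \eqref{hess}, $A+sS_x\leq0$, whence $A\leq0$. Proposition \ref{balance} now gives $\theta=0$ almost everywhere, so $\gamma$ sends $M_1$ along $Y^+$.

Since $x$ has a partner, Lemma \ref{sole} shows that it minimizes $\Theta_{Y^+(x)}$. Hence $0\leq A+bS_x\leq bS_x$. For every Borel set $E\subset M_1$ we obtain
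$$\mu(E)\leq\nu(Y^+(E))\leq\int_E g(Y^+)\,\frac{\det(bS_x)}{\beta}\,d\vol .$$
This proves \eqref{one}, which rules out the first inequality of \eqref{adm} for every positive definite operator.
\end{proof}

\begin{proposition}\label{sharp} {\em (Realization of admissible pairs)}
Assertion {\rm (4)} of Theorem \ref{main} holds.
\end{proposition}

\begin{proof}
For $A>0$, let $J_0,J_1,J_2$ be the expressions for $JY,JY^+,JX^+$ in Proposition \ref{jac}. We first choose $A$ such that
\begin{equation}\label{match}
\theta_0:=f(x)-g(y^+)J_1=g(y)J_0-f(x^+)J_2>0 .
\end{equation}
Start from $A_0$ satisfying \eqref{adm} and let $A=sA_0$. The function $f(x)-g(y^+)J_1$ is decreasing in $s$ and vanishes at some $s_1>1$. The function $g(y)-f(x^+)J_2/J_0$ is increasing and vanishes at some $s_0\in(0,1)$. Both are positive on $(s_0,s_1)$, so the intermediate value theorem gives \eqref{match} for some $s$ in this interval.

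Extend $A$ by zero on $\R\,n_M(x)$. On a small neighbourhood $U$ of $x$ in $M$, define a new function
$$u(z)=y\cdot z+\tfrac12A(z-x)\cdot(z-x),$$
and let $Y,Y^+,X^+$ be the associated maps. They send $x$ to $y,y^+,x^+$, with Jacobians $J_0,J_1,J_2$. For small $U$ they are $C^1$ diffeomorphisms onto their images, with $U\cap X^+(U)=\emptyset$ and $Y(U)\cap Y^+(U)=\emptyset$. We may therefore set, for $z\in U$,
$$v(Y(z))=z\cdot Y(z)-u(z),\qquad v(Y^+(z))=z\cdot Y^+(z)-u(z),$$
$$u(X^+(z))=X^+(z)\cdot Y(z)-v(Y(z)).$$
We claim that, after shrinking $U$, the function $\Delta(z,w)=u(z)+v(w)-z\cdot w$ is nonnegative wherever it is defined. Let $z,z'\in U$.

Since $A>0$, the functions $z'\mapsto u(z')-z'\cdot w$ are convex on a fixed coordinate ball about $x$ for all $w$ near $y$. When $w=Y(z)$, the point $z$ is critical. Hence $\Delta(z',Y(z))\geq0$. By convexity of the two domains,
\begin{align*}
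\Delta(z',Y^+(z))&=\Delta(z',Y(z))+b(z)\,n_M(z)\cdot(z-z')\geq0,\\
\Delta(X^+(z'),Y(z))&=\Delta(z',Y(z))+a(z')\,n_N(Y(z'))\cdot(Y(z')-Y(z))\geq0 .
\end{align*}
Finally $\Delta(x^+,y^+)=-(x^+-x)\cdot(y^+-y)=abc>0$, so $\Delta(X^+(z'),Y^+(z))>0$ by continuity. The claim is proved.

Choose a continuous $\zeta\geq0$, compactly supported in $U$ and with $\zeta(x)=1$, so that
$$\tilde\gamma=\Bigl[\theta_0\,(\mathrm{id},Y)_\#+g(y^+)J_1\,(\mathrm{id},Y^+)_\#+f(x^+)J_2\,(X^+,Y)_\#\Bigr](\zeta\,d\vol)$$
has total mass one. As $\Delta$ vanishes on its support, $\tilde\gamma$ is optimal between its marginals, and it is the only optimal plan. It is not induced by a map, and its support contains $(x,y)$. Its marginals have continuous densities, whose values at $x,x^+,y,y^+$ are
$$\theta_0+g(y^+)J_1,\qquad f(x^+),\qquad \frac{\theta_0+f(x^+)J_2}{J_0},\qquad g(y^+).$$
By \eqref{match}, these are the required values.
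\end{proof}

Assertions (1), (3) and (4) of Theorem \ref{main} are given by Propositions \ref{balance}, \ref{box} and \ref{sharp}. Under (H), Proposition \ref{balance} gives $\gamma(R)=0$. Since $R$ is open, the support of $\gamma$ lies in $G\setminus R$. A point where $\varphi$ is differentiable belongs to at most one pair of $G\setminus R$, and by symmetry so does a point where $\psi$ is differentiable. This proves (2). \qed

\section{Proof of Theorem \ref{data}}

\subsection{Properties of admissible pairs}

\begin{proposition}\label{elim}
Let $(x,y)\in R$, let $k_x,k_y$ be the smallest eigenvalues of $S_x,S_y$, and put $t=\sqrt{ab\,k_xk_y}$. The pair is not admissible if
\begin{equation}\label{test}
\alpha\beta\,f(x)g(y)\leq(c+t)^2(1+t)^{2(n-2)}f(x^+)g(y^+).
\end{equation}
\end{proposition}

\begin{proof}
Write $P=HO$, where $O:T_yN\to T_xM$ is an isometry and $H$ is symmetric with eigenvalues $c,1,\dots,1$. Given $A>0$, consider the $(n-1)\times2(n-1)$ matrices
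$$U=\bigl(A^{1/2},\ \sqrt{bk_x}\,I\bigr),\qquad V=\bigl(HA^{-1/2},\ \sqrt{ak_y}\,I\bigr).$$
Then $UU^*\leq A+bS_x$, $O^*VV^*O\leq P^*A^{-1}P+aS_y$ and $UV^*=H+tI$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $\det(UU^*)\det(VV^*)\geq\det(UV^*)^2$. Hence
$$\det(A+bS_x)\det(P^*A^{-1}P+aS_y)\geq(c+t)^2(1+t)^{2(n-2)} .$$
The product of the two inequalities \eqref{adm} would therefore contradict \eqref{test}.
\end{proof}

\subsection{Properties of chords}
We state the next lemma for $N$. It also holds for $M$, with $a,\alpha,f,x,x^+$ in place of $b,\beta,g,y,y^+$.

\begin{lemma}\label{chord}
Assume that the principal curvatures of $N$ lie in $[k,K]$ with $k>0$. Let $(x,y)\in R$ and let $\omega\in(0,\pi]$ be the angle between $n_N(y)$ and $n_N(y^+)$. Then:
\begin{enumerate}
\item $2\max(c,\beta)/K\leq b\leq2c/k$;
\item $\omega^2\leq\frac{\pi^2}{2}Kbc$;
\item $\beta\leq c\sqrt{K/k}$;
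\item if $k=1$, $N$ is $C^3$ and $\log g$ is $C^1$, then
$$\beta\,g(y)\leq c\,g(y^+)\exp\bigl(\omega(\|\nabla S\|_N+\|\nabla\log g\|_\infty)\bigr).$$
\end{enumerate}
\end{lemma}

\begin{proof}
By Blaschke's rolling theorem \cite[Section 3.2]{S}, the body bounded by $N$ contains the ball of radius $1/K$, and is contained in the ball of radius $1/k$, that are tangent to $N$ at any given point with the same outer normal. Intersecting these balls with the line through $y$ and $y^+$ gives (1).

Let $q:[0,\omega]\to S^{n-1}$ be a unit speed great circle arc from $n_N(y)$ to $n_N(y^+)$, and let $z=n_N^{-1}\circ q$. Then $z'=S_z^{-1}q'$ is orthogonal to $q$, and
$$\rho:=z'\cdot q'=S_z^{-1}q'\cdot q'\in[1/K,1/k].$$
Since $q(r)=\cos(r-s)q(s)+\sin(r-s)q'(s)$, we have $q(r)\cdot z'(s)=\rho(s)\sin(r-s)$. Integrate in $s$ for $r=0$ and $r=\omega$, and use $y^+-y=b\,n_M(x)$. This gives
\begin{equation}\label{int}
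bc=\int_0^\omega\rho(s)\sin s\,ds,\qquad b\beta=\int_0^\omega\rho(s)\sin(\omega-s)\,ds .
\end{equation}
Thus $Kbc\geq1-\cos\omega\geq2\omega^2/\pi^2$, which is (2).

For (3), if $\omega=\pi$ then $\beta=c$ by \eqref{int}. Otherwise put $\lambda=\sqrt{K/k}$ and $w(s)=\sin(\omega-s)-\lambda\sin s$. As $w(0)>0\geq w(\omega/2)$, we can write $w(s)=B\sin(\tau-s)$ with $B>0$ and $0<\tau\leq\omega/2$. Comparing $w(0)$ and $w(\omega)$ gives $\sin(\omega-\tau)=\lambda\sin\tau$. Therefore
\begin{align*}
b(\beta-\lambda c)=\int_0^\omega\rho w\,ds
&\leq B\Bigl(\frac{1-\cos\tau}{k}-\frac{1-\cos(\omega-\tau)}{K}\Bigr)\\
&=\frac{B\sin^2\tau}{k}\Bigl(\frac1{1+\cos\tau}-\frac1{1+\cos(\omega-\tau)}\Bigr)\leq0 ,
\end{align*}
because $\tau\leq\omega-\tau<\pi$.

For (4), the field $q'$ is parallel along $z$, since $q''=-q$ is normal to $N$. Hence $\rho'=-(\nabla_{z'}S)z'\cdot z'$. When $k=1$ we have $|z'|\leq1$ and $\rho=S_zz'\cdot z'\geq|z'|^3$, so $|\rho'|\leq\|\nabla S\|_N\,\rho$. Substituting $\omega-s$ for $s$ in the second integral of \eqref{int} gives $\beta\leq c\exp(\omega\|\nabla S\|_N)$. The curve $z$ has length at most $\omega$, so $g(y)\leq g(y^+)\exp(\omega\|\nabla\log g\|_\infty)$.
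\end{proof}

\subsection{Proof of Theorem \ref{data}}
We check \eqref{test} for every reversed pair.

In the first case, points (3) and (1) of Lemma \ref{chord}, applied to both hypersurfaces, give
$$c\geq\delta^{1/4}\sqrt{\alpha\beta},\qquad t\geq2\delta^{1/2}\sqrt{\alpha\beta}.$$
Thus $(c+t)^2\geq\alpha\beta(\delta^{1/4}+2\delta^{1/2})^2$, and \eqref{test} follows. The quantity $\delta^{1/4}+2\delta^{1/2}$ equals $1$ at $\delta=1/16$, which gives the statement on volume measures.

In the second case, put $t_0=\sqrt{ab}\leq t$. Point (1) of the lemma gives $t_0\leq2$ and $c\leq\frac\kappa2\min(a,b)$. By point (2), the angles $\omega$ on $M$ and on $N$ are both at most $\pi\kappa t_0/2$. Point (4) then gives
$$\frac{\alpha\beta f(x)g(y)}{f(x^+)g(y^+)}\leq c^2e^{\pi\kappa Lt_0/2}\leq c^2e^{(n-1)t_0}\leq c^2(1+t_0)^{2(n-1)},$$
where we used $e^s\leq(1+s)^2$ on $[0,2]$. Since $c(1+t_0)\leq c+t$, this implies \eqref{test}.

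In both cases Proposition \ref{elim} and Theorem \ref{main} show that the support of $\gamma$ contains no reversed pair. We conclude with the following theorem of \cite{GM}, restated in \cite[Theorem 2.2 and Proposition 2.3]{MS}. If both hypersurfaces have positive principal curvatures and both densities are bounded above and below by positive constants, there is a homeomorphism $t^+:M\to N$ whose graph lies in the support of $\gamma$, and every other pair in the support is reversed. \qed

\subsection{Examples}\label{examples}

\begin{proposition}
For every $n\geq2$ there are continuous positive densities on $M=N=S^{n-1}$ with no admissible pair and with $\varphi^{\Box\Box}\neq\varphi$.
\end{proposition}

\begin{proof}
On the sphere, $\alpha=\beta=c$ and $a=b=t=2c$. Let $g$ be constant. Fix $e\in S^{n-1}$ and let $f$ be proportional to $(1+8\zeta)h$, where $h(x)=(1+|x-e|)^{-2(n-2)}$ and $\zeta$ is continuous with $0\leq\zeta\leq1=\zeta(e)$. The triangle inequality gives $f(x)\leq9(1+a)^{2(n-2)}f(x^+)$, which is \eqref{test}.

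If $s$ is the angle between $x$ and $e$, then $\sin s\leq|x-e|$, so $h\sin^{n-2}s\leq4^{2-n}$. Since $\int_0^\pi\sin^{n-2}s\,ds\geq2/(n-1)$, the mean of $h$ is at most $\frac\pi2(n-1)4^{2-n}\leq\pi2^{1-n}$. If $\zeta$ has small support, it follows that $f(e)>2^{n-1}g$.

Suppose that $\varphi^{\Box\Box}=\varphi$. Then $M_1$ has full measure. Indeed, at a point of differentiability whose line meets $N$ only at $w$, the function $\Theta_w$ attains both its minimum and its maximum. It is then constant, so $D_x$ meets $N$ twice for all $x\notin w^\perp$. Now \eqref{one} gives $f\leq2^{n-1}g$ almost everywhere, a contradiction.
\end{proof}

We end with the limits of Theorem \ref{data}. Suppose that $g>0$ and that, for some unit vector $e$,
\begin{equation}\label{caps}
\mu\{n_M\cdot e>1/\sqrt2\}>\tfrac12,\qquad \nu\{n_N\cdot e<-1/\sqrt2\}>\tfrac12 .
\end{equation}
Every plan charges the product of these two sets, which lies in $R$. By Proposition \ref{balance}, $\gamma$ is not induced by a map. In the three examples below, $N=-M$ and $g(y)=f(-y)$.
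\begin{enumerate}
\item On the unit circle, let $f$ be proportional to $\lambda$ on $\{x\cdot e>1/\sqrt2\}$ and to $1$ elsewhere. Then \eqref{caps} holds when $\lambda>3$. So the value $9$ given by Theorem \ref{data}(1) for $\delta=1$ cannot be increased.
\item Take a circular cone with axis $e$ whose height is smaller than its radius. Its lateral surface carries more than half of the total area, and the normals there satisfy $n_M\cdot e>1/\sqrt2$. Area measures converge weakly under Hausdorff convergence \cite[Section 4.2]{S}, so \eqref{caps} holds for the normalized volume of every sufficiently close smooth, positively curved hypersurface. Some restriction on the shapes is thus needed in every dimension.
\item On $S^{n-1}$, let $f$ be proportional to $\exp(\lambda\,x\cdot e)$. The cap $\{x\cdot e\geq\sqrt3/2\}$ has normalized volume at least $C_0^{-n}$ for an absolute constant $C_0$. Hence \eqref{caps} holds once $\lambda(\sqrt3-\sqrt2)/2>n\log C_0$. Here $\kappa=1$ and $L=2\lambda$, so the bound in Theorem \ref{data}(2) cannot grow faster than linearly in $n$.
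\end{enumerate}

\end{document}
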